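\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=30mm,right=30mm,top=30mm,bottom=30mm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\title{Faster separation of simple odd $\beta$-cycle inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simple odd $\beta$-cycle inequalities are cutting planes for the multilinear polytope of a hypergraph.
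Del Pia and Walter separate them in time $\bigO(m^5+n^2m)$, where $n$ is the number of nodes and $m$ the number of edges.
We give a deterministic, strongly polynomial algorithm that finds a most violated inequality in time $\bigO(m^{4.563}+nm^{2.126})$, using fast matrix multiplication.
For hypergraphs of fixed rank $r$ we give a combinatorial algorithm with running time $\bigO(m\cdot\min\{m,n^{\lfloor r/2\rfloor}\}\cdot\log^3 n)$.
We also show that for unbounded rank the problem is at least as hard as detecting a $5$-clique, so that under a standard conjecture no combinatorial algorithm has an exponent below $5$.
Finally, we prove that separating the non-simple odd $\beta$-cycle inequalities is $\mathsf{NP}$-hard already for rank $4$.
\end{abstract}

\section{Introduction}

A \emph{binary polynomial optimization} problem asks for the maximum of a polynomial over the vertices of the unit cube.
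An instance is described by a hypergraph $G=(V,E)$, with a node for every variable and an edge for every nonlinear monomial, together with coefficients $p\in\Q^{V\cup E}$.
It reads
\[
  \max\Big\{\sum_{v\in V}p_vz_v+\sum_{e\in E}p_e\prod_{v\in e}z_v : z\in\{0,1\}^V\Big\}.
\]
Giving each product its own variable $z_e$ turns this into a linear program over the \emph{multilinear polytope}~\cite{DK17}
\[
  \ML(G)\coloneqq\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E} : z_e=\prod_{v\in e}z_v \ \ \forall e\in E\Big\}.
\]
Cutting plane methods usually start from the \emph{standard relaxation} $\SR(G)$, which consists of all $z\in[0,1]^{V\cup E}$ with
\begin{subequations}
\begin{align}
  z_v-z_e&\ge0 &&\forall e\in E,\ \forall v\in e, \label{eq_sr1}\\
  z_e-1+\sum_{v\in e}(1-z_v)&\ge0 &&\forall e\in E. \label{eq_sr2}
\end{align}
\end{subequations}
Throughout, $n\coloneqq|V|$ and $m\coloneqq|E|$, and the \emph{rank} $r$ is the largest size of an edge, that is, the degree of the polynomial.
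We assume that $m\ge3$ and that every node lies in an edge.

Known cutting planes include the $2$-link~\cite{CR17}, flower~\cite{DK18}, running intersection~\cite{DK21}, odd $\beta$-cycle~\cite{DD21} and spanning-tree inequalities~\cite{DD26}.
Separation is $\mathsf{NP}$-hard for flower inequalities~\cite{DKS20}, although for fixed rank even an extension of this family can be separated in time $\bigO(m^2)$~\cite{Kha23}.
For odd $\beta$-cycle inequalities, Del Pia and Di Gregorio~\cite{DD21} solved the separation problem on cycle hypergraphs.
Del Pia and Walter~\cite{DW24} then defined the \emph{simple} odd $\beta$-cycle inequalities.
These can have Chv\'atal rank $2$, and together with flower inequalities they complete the description of $\ML(G)$ for cycle hypergraphs.
The main theorem of~\cite{DW24} states that they can be separated on every hypergraph in time $\bigO(m^5+n^2m)$, provided that the given point satisfies the standard relaxation and the flower inequalities with at most two neighbors.
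The experiments in the same paper show that the inequalities can close a large part of the integrality gap, and that the cost of separation is an obstacle to their use.
We are not aware of any later improvement of this bound.

\paragraph{Contribution.}
Our main result, Theorem~\ref{thm_main}, is a deterministic and strongly polynomial algorithm that finds, under the same assumption, a most violated simple odd $\beta$-cycle inequality in time
\[
  \bigO(m^{4.563}+nm^{2.126}).
\]
Since $m^5+n^2m\ge2nm^3$, this gains a factor $\Omega(m^{0.43})$ for all values of $n$ and $m$.
The starting point is that each summand of such an inequality, which depends on three consecutive edges, splits into two terms that each depend on only two of them.
This gives access to techniques for \emph{node-weighted} shortest paths.
We use the product of a real and a Boolean matrix due to Chan~\cite{Cha10} and Yuster~\cite{Yus09}, source sets of geometrically decreasing size as in Abboud, Fischer, Jin, Vassilevska Williams and Xi~\cite{AFJVX25}, and a derandomization in the style of Zwick~\cite{Zwi02}.
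The algorithm of~\cite{AFJVX25} does not help as a black box, because our auxiliary digraph can have $\Theta(m^2)$ nodes and the resulting exponent would exceed $5$.
We apply the matrix products separately at each edge of $G$.

Our second algorithm is combinatorial and takes time $2^{\bigO(r)}\cdot m\cdot\min\{m,n^{\lfloor r/2\rfloor}\}\cdot\log^3n$ (Theorem~\ref{thm_rank}).
Up to logarithmic factors this is at most $m^2$ for every fixed degree.
For cubic polynomials it is $nm$, the cost of the classical odd-cycle separation in the quadratic case~\cite{BM86}.
For comparison, at fixed rank the auxiliary graph of~\cite{DW24} has $\bigO(m)$ nodes but can have $\Theta(m^2)$ edges, so a closer count of its shortest-path computations gives a cubic bound.

We complement the algorithms with two hardness results.
Detecting a $5$-clique reduces to the separation problem with $n=\bigO(m)$ (Theorem~\ref{thm_clique}), which explains why the first algorithm uses algebraic tools and why the second restricts the rank.
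Moreover, separating the non-simple odd $\beta$-cycle inequalities of~\cite{DD21} is $\mathsf{NP}$-hard for rank $4$ (Theorem~\ref{thm_np}).

\paragraph{Outline.}
Section~\ref{sec_blocks} recalls the inequalities and splits their building blocks.
Sections~\ref{sec_general} and~\ref{sec_rank} contain the two algorithms, and Sections~\ref{sec_clique} and~\ref{sec_nonsimple} contain the two reductions.
Section~\ref{sec_conclusions} lists open questions.

\section{Building blocks and simple odd $\beta$-cycle inequalities}
\label{sec_blocks}

For $U\subseteq V$ we write $\delta(U)\coloneqq\sum_{v\in U}(1-z_v)$.
Like the other expressions in this section, this is an affine function of $z$.
Let $f\in E$, and let $K\subseteq E\setminus\{f\}$ be such that the sets $e\cap f$, $e\in K$, are nonempty and pairwise disjoint.
The \emph{flower inequality} with center $f$ and set of neighbors $K$ is
\begin{equation}
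  z_f-1+\sum_{e\in K}(1-z_e)+\delta\Big(f\setminus\bigcup_{e\in K}e\Big)\ge0. \label{eq_flower}
\end{equation}
For $K=\varnothing$ this is~\eqref{eq_sr2}.
Let $\FR(G)$ be the set of points of $\SR(G)$ that satisfy~\eqref{eq_flower} whenever $|K|\le2$.

A \emph{link} is a tuple $q=(e,a,v,f,b)$ with $e,f\in E$, $v\in e\cap f$ and signs $a,b\in\{+,-\}$.
We regard $a$ as the sign of $e$ and $b$ as the sign of $f$.
We put $U_q\coloneqq e\cap f$ and define the \emph{level} of $q$ as
\begin{equation}
  t_q\coloneqq\begin{cases}
    z_v & \text{if }(a,b)=(+,+),\\
    z_e & \text{if }(a,b)=(+,-),\\
    z_f & \text{if }(a,b)=(-,+),\\
    1-\delta(U_q) & \text{if }(a,b)=(-,-).
  \end{cases} \label{eq_level}
\end{equation}
A link $q'$ \emph{follows} $q$ if it has the form $q'=(f,b,w,g,c)$ and $U_q\cap U_{q'}=\varnothing$.
In that case the \emph{building block} of $q$ and $q'$ is
\begin{equation}
  s_{q,q'}\coloneqq\begin{cases}
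    t_q+t_{q'}-2z_f & \text{if }b=+,\\
    1-t_q-t_{q'}+2z_f+2\delta\big(f\setminus(U_q\cup U_{q'})\big) & \text{if }b=-.
  \end{cases} \label{eq_block}
\end{equation}
This is a compact way of writing the summands used in~\cite{DW24}.
Substituting~\eqref{eq_level} gives the following expressions in the notation of that paper.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
  (a,c) & (+,+) & (+,-) & (-,+) & (-,-)\\ \hline
  b=+ & s^{\mathrm{inc}}_{f,v}+s^{\mathrm{inc}}_{f,w} & s^{\mathrm{inc}}_{f,v} & s^{\mathrm{inc}}_{f,w} & 0\\
  b=- & s^{\mathrm{two}}_{f,e,g} & s^{\mathrm{one}}_{f,f\cap g,e} & s^{\mathrm{one}}_{f,e\cap f,g} & s^{\mathrm{odd}}_{f,e\cap f,f\cap g}
\end{array}
\]
The first lemma is from~\cite{DW24}, and we include its short proof.

\begin{lemma}
\label{lem_nonneg}
Let $z\in\FR(G)$, let $q'=(f,b,w,g,c)$ follow $q=(e,a,v,f,b)$, and let $R\coloneqq f\setminus(U_q\cup U_{q'})$.
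Then $s_{q,q'}\ge0$.
If $b=-$, then $s_{q,q'}\ge\delta(R)$.
\end{lemma}

\begin{proof}
If $b=+$, both levels are at least $z_f$ by~\eqref{eq_sr1}.
If $b=-$, then
\[
  s_{q,q'}=z_f+\delta(R)+\big[z_f-1+(1-t_q)+(1-t_{q'})+\delta(R)\big].
\]
The edges $e,f,g$ are distinct because $U_q$ and $U_{q'}$ are nonempty and disjoint.
The bracket is the left-hand side of~\eqref{eq_flower}, where $K$ consists of those edges among $e$ and $g$ that have sign $+$.
Hence it is nonnegative.
\end{proof}

The second lemma is elementary, but the algorithm of Section~\ref{sec_general} depends on it.
For a link $q=(e,a,v,f,b)$ let
\begin{align*}
  \alpha(q)&\coloneqq\begin{cases} t_q-2z_f & \text{if }b=+,\\ 1-t_q+2z_f+2\delta(f)-2\delta(U_q) & \text{if }b=-,\end{cases}\\
  \beta(q)&\coloneqq\begin{cases} t_q & \text{if }a=+,\\ -t_q-2\delta(U_q) & \text{if }a=-.\end{cases}
\end{align*}

\begin{lemma}
\label{lem_split}
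If $q'$ follows $q$, then $s_{q,q'}=\alpha(q)+\beta(q')$.
\end{lemma}

\begin{proof}
The sets $U_q$ and $U_{q'}$ are disjoint subsets of $f$, so $\delta(f\setminus(U_q\cup U_{q'}))=\delta(f)-\delta(U_q)-\delta(U_{q'})$.
Insert this into~\eqref{eq_block}, and note that the first sign of $q'$ is $b$.
\end{proof}

\begin{definition}[\cite{DW24}]
\label{def_ineq}
A \emph{signed closed walk} $(C,\sigma)$ in $G$ consists of a cyclic sequence $C=v_1,e_1,\dots,v_k,e_k$ with $k\ge3$ and of signs $\sigma(1),\dots,\sigma(k)\in\{+,-\}$, such that $v_i\in e_{i-1}\cap e_i$ and $e_{i-1}\cap e_i\cap e_{i+1}=\varnothing$ for all $i$ modulo $k$.
Its links are $q_i\coloneqq(e_{i-1},\sigma(i-1),v_i,e_i,\sigma(i))$, and its \emph{length function} is $\ell_{(C,\sigma)}\coloneqq\sum_{i=1}^k s_{q_i,q_{i+1}}$.
It is \emph{odd} if the number of negative signs is odd.
In that case $\ell_{(C,\sigma)}(z)\ge1$ is called a \emph{simple odd $\beta$-cycle inequality}.
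\end{definition}

These inequalities are valid for $\ML(G)$~\cite{DW24}.
Every cyclic sequence of $k\ge1$ links in which each link follows its predecessor comes from a signed closed walk.
Indeed, $k\ge3$ holds automatically, since for $k\le2$ the nonempty sets $U_{q_i}$ would all coincide.

Write $t_i\coloneqq t_{q_i}$, $U_i\coloneqq e_{i-1}\cap e_i$ and $R_i\coloneqq e_i\setminus(U_i\cup U_{i+1})$.
Summing~\eqref{eq_block} gives
\begin{equation}
  \ell_{(C,\sigma)}=\sum_{\sigma(i)=-}\big(1+2z_{e_i}+2\delta(R_i)\big)-\sum_{\sigma(i)=+}2z_{e_i}
  +\sum_{\sigma(i-1)=\sigma(i)=+}\!\!2t_i-\sum_{\sigma(i-1)=\sigma(i)=-}\!\!2t_i. \label{eq_length}
\end{equation}
The level of a link with two different signs cancels in this sum, whatever its value.

Given $\hat z\in\FR(G)$, we will compute an odd signed closed walk that minimizes $\ell_{(C,\sigma)}(\hat z)$.
This solves the separation problem.
For each nonempty $U\subseteq V$ let $v(U)$ be the first node of $U$, in a fixed order of $V$, that minimizes $\hat z_v$.
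A link $(e,a,v,f,b)$ is \emph{reduced} if $v=v(e\cap f)$.
The choice of $v_i$ affects~\eqref{eq_length} at most through a term $2z_{v_i}$, so it suffices to consider signed closed walks whose links are all reduced.

\section{Separation algorithm}
\label{sec_general}

In this section we prove our main result, Theorem~\ref{thm_main}.
Call a number $\tau\in(3,4)$ \emph{admissible} if an $N^2\times N$ matrix and an $N\times N$ matrix can be multiplied with $\bigO(N^\tau)$ operations by the recursive use of a fixed bilinear algorithm over $\Q$.
This holds whenever $\tau$ exceeds the rectangular matrix multiplication exponent $\omega(2,1,1)=\omega(1,2,1)$.
Alman et al.~\cite{ADVXXZ25} proved that $\omega(1,2,1)\le3.250035$.
Recent preprints of Uzna\'nski~\cite{Uzn26} and of Amanov, van den Berg and Zuiddam~\cite{ABZ26} give $\omega(1,2,1)\le25/8$.
We fix an admissible $\tau$ and set
\[
  \gamma\coloneqq\tau/2\in(3/2,2),\qquad h\coloneqq\lceil m^{2-\gamma}\rceil .
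\]

A \emph{signed digraph} is a digraph in which each arc has a sign and a nonnegative length.
Parallel arcs are allowed.
A closed walk in it is \emph{odd} if it traverses negative arcs an odd number of times.
Let $D$ be a signed digraph with node set $Q$.
As in~\cite{BM86,DW24}, we use its \emph{double cover} $\bar D$, which has node set $Q\times\{+,-\}$.
Each arc $q\to q'$ of $D$ with sign $b$ gives the two arcs $(q,p)\to(q',pb)$, $p\in\{+,-\}$, of the same length.
The odd closed walks of $D$ that start at a node $u$ correspond to the walks from $(u,+)$ to $(u,-)$ in $\bar D$.

\begin{definition}
\label{def_bundled}
A signed digraph is \emph{$m$-bundled} if it has at most $4m^2$ nodes and its arcs are partitioned into at most $2m$ \emph{bundles}, each with the following properties.
Its arcs have a common sign, no two of them are parallel, and they have at most $2m$ distinct tails and at most $2m$ distinct heads.
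Moreover, the bundle comes with numbers $\alpha(q)$ for its tails and $\beta(q')$ for its heads such that each of its arcs $q\to q'$ has length $\alpha(q)+\beta(q')$.
\end{definition}

Let $\hat z\in\FR(G)$.
The \emph{auxiliary digraph} $D(G,\hat z)$ has the reduced links as its nodes.
Whenever $q'$ follows $q=(e,a,v,f,b)$, it has an arc $q\to q'$ with sign $b$ and length $s_{q,q'}(\hat z)$.
These lengths are nonnegative by Lemma~\ref{lem_nonneg}.
By Section~\ref{sec_blocks}, a shortest odd closed walk in $D(G,\hat z)$ yields an odd signed closed walk that minimizes $\ell_{(C,\sigma)}(\hat z)$.

\begin{lemma}
\label{lem_construct}
The digraph $D(G,\hat z)$ is $m$-bundled, and it can be constructed together with its bundles in time $\bigO(m^\tau+nm^{\tau-1})$.
\end{lemma}

\begin{proof}
There are at most $4m^2$ reduced links.
For each $f\in E$ and each sign $b$ we form the bundle of all arcs $(e,a,v,f,b)\to(f,b,w,g,c)$.
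Its tails are determined by $(e,a)$ and its heads by $(g,c)$.
Lemma~\ref{lem_split} provides the numbers $\alpha$ and $\beta$.

All sets $e\cap f$, all nodes $v(e\cap f)$ and all values of $\alpha$ and $\beta$ at $\hat z$ are computed directly in time $\bigO(nm^2)$.
To find the arcs, multiply the $m^2\times n$ matrix whose rows are the incidence vectors of the sets $e\cap f$ by the $n\times m$ incidence matrix of $G$.
The entries of the product are the numbers $|e\cap f\cap g|$.
After cutting $V$ into $\lceil n/m\rceil$ parts of size at most $m$, this takes time $\bigO(\lceil n/m\rceil m^\tau)$.
\end{proof}

The next lemma is a rectangular form of the product used in~\cite{Cha10,Yus09,AFJVX25}.
A minimum over the empty set is $\infty$.

\begin{lemma}
\label{lem_product}
Let $X\in(\Q\cup\{\infty\})^{S\times I}$ and $B\in\{0,1\}^{I\times J}$ with $|I|,|J|\le2m$.
The values $\min\{X_{u,i} : i\in I,\ B_{i,j}=1\}$ for all $(u,j)\in S\times J$, together with minimizers, can be computed in time $\bigO(|S|m^\gamma+m^{2\gamma})$.
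\end{lemma}

\begin{proof}
For each $u\in S$, sort $I$ by nondecreasing $X_{u,i}$.
Cut the sorted list into consecutive, possibly empty groups $I_{u,1},\dots,I_{u,h}$ of size at most $\lceil 2m/h\rceil=\bigO(m^{\gamma-1})$.
Let $A$ be the matrix whose $|S|h$ rows are the incidence vectors of these groups.
Sorting and writing down $A$ take time $\bigO(|S|m(\log m+h))$.
We compute $AB$ in batches of $m^2$ rows, in time
\[
  \bigO\big((|S|h/m^2+1)\,m^{2\gamma}\big)=\bigO(|S|m^\gamma+m^{2\gamma}).
\]
The entry of $AB$ in row $(u,k)$ and column $j$ is positive if and only if $I_{u,k}$ contains an index $i$ with $B_{i,j}=1$.
If no $k$ has this property, the minimum for $(u,j)$ is $\infty$.
Otherwise the first such group contains a minimizer, which we find by scanning the group.
This costs $\bigO(h+m^{\gamma-1})$ for each of the $\bigO(|S|m)$ pairs $(u,j)$.
Since $\gamma>3/2$, we have $h=\bigO(m^{\gamma-1})$, and the bound follows.
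\end{proof}

For $u\in Q$ and a node $\bar q$ of $\bar D$, let $d_j(u,\bar q)$ be the minimum length of a walk from $(u,+)$ to $\bar q$ with exactly $j$ arcs.

\begin{lemma}
\label{lem_rounds}
Let $D$ be $m$-bundled with node set $Q$, let $S\subseteq Q$, and let $L\ge1$.
All values $d_j(u,\bar q)$ with $u\in S$ and $j\le2L$ can be computed in time $\bigO\big(L(|S|m^{1+\gamma}+m^{1+2\gamma})\big)$.
Afterwards, a walk attaining any finite one of these values can be retrieved in time $\bigO(L)$.
\end{lemma}

\begin{proof}
The values $d_0$ are trivial.
Suppose that the values $d_j$ are known.
Fix a bundle, with sign $b$, and a sign $p$.
Apply Lemma~\ref{lem_product} with $X_{u,q}\coloneqq d_j(u,(q,p))+\alpha(q)$ for the tails $q$, and with the adjacency matrix of the bundle as $B$.
Add $\beta(q')$ to the result for $u$ and the head $q'$.
This gives the minimum length of a walk with $j+1$ arcs from $(u,+)$ to $(q',pb)$ whose last arc comes from this bundle.
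Taking minima over the bundles gives $d_{j+1}$, and for each finite value we store the last arc of a walk attaining it.
Each of the $2L$ rounds uses Lemma~\ref{lem_product} at most $4m$ times and needs $\bigO(|S|m^2)$ further operations.
\end{proof}

Long walks need many rounds, but they can be found from few sources.
The following algorithm balances these two effects.

\begin{proposition}
\label{prop_cycle}
Given an $m$-bundled signed digraph $D$, one can find a shortest odd closed walk, or decide that none exists, deterministically in time $\bigO(m^{3+\gamma}\log^2m)$.
\end{proposition}

\begin{proof}
Let $L^*$ be the smallest power of $2$ with $L^*\ge h$, and put $S_1\coloneqq Q$.
For $L=1,2,4,\dots,L^*/2$ we carry out the following \emph{phase}.
\begin{enumerate}
\item Apply Lemma~\ref{lem_rounds} to $S_L$ and $L$.
Record a shortest one among the walks found from $(u,+)$ to $(u,-)$, over all $u\in S_L$ and $j\le2L$, if there is any.
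\item For all $u\in S_L$ and $\bar q$ with $d_{2L}(u,\bar q)<\infty$, retrieve a walk $P(u,\bar q)$ attaining this value.
Keep it if it repeats no node of $\bar D$.
\item Compute greedily a set $S_{2L}\subseteq Q$ that meets the projection to $D$ of every kept walk.
That is, repeatedly add a node that lies on the largest number of projections not yet met.
\end{enumerate}
After the last phase, run Dijkstra's algorithm in $\bar D$ from $(u,+)$ for every $u\in S_{L^*}$, and record a shortest path to $(u,-)$ if one exists.
Return the projection of the shortest recorded walk.

\emph{Correctness.}
Every recorded walk projects to an odd closed walk.
Suppose that $D$ has an odd closed walk.
Each such walk contains an odd cycle that is not longer, so a shortest one exists.
Let $K$ be the least number of arcs of a shortest odd closed walk, and call a shortest odd closed walk with $K$ arcs \emph{optimal}.
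We claim that for $L=1,2,4,\dots,L^*$,
\begin{equation}
  \text{if $K\ge L$, then some optimal walk visits $S_L$.} \label{eq_invariant}
\end{equation}
This is clear for $L=1$.
Assume it for some $L<L^*$, and let $K\ge2L$.
Take an optimal walk through a node $u\in S_L$, and lift it to a walk from $(u,+)$ to $(u,-)$.
Let $\bar q$ be the node reached after $2L$ arcs, and replace these $2L$ arcs by $P(u,\bar q)$.
The new walk has the same ends and $K$ arcs, and it is not longer.
Hence its projection is optimal.
If $P(u,\bar q)$ repeated a node, we could delete a closed subwalk.
As lengths are nonnegative, this would contradict the choice of $K$.
So $P(u,\bar q)$ is kept, and the new optimal walk visits $S_{2L}$.
This proves~\eqref{eq_invariant}.

A closed walk can be started at any of its nodes.
Thus, if $K\ge L^*$, one of the runs of Dijkstra's algorithm records a walk of the optimal length.
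Otherwise $L\le K<2L$ for one of the phases, and Step~1 of that phase records such a walk.

\emph{Running time.}
A kept walk has $2L+1$ distinct nodes in $\bar D$, so its projection has more than $L$ distinct nodes.
By averaging, each greedy choice meets at least a fraction $L/|Q|$ of the remaining projections.
There are at most $2|Q|^2$ projections, so $|S_{2L}|\le1+(|Q|/L)\ln(2|Q|^2)$.
Therefore $|S_L|=\bigO(m^2\log m/L)$ for all $L\le L^*$.

By Lemma~\ref{lem_rounds} and $L\le h$, Step~1 takes time
\[
  \bigO(m^{3+\gamma}\log m+hm^{1+2\gamma})=\bigO(m^{3+\gamma}\log m).
\]
The walks of Step~2 have $\bigO(|S_L|\,|Q|\,L)=\bigO(m^4\log m)$ arcs in total.
In Step~3 we maintain for each node the list of projections through it and the number of those not yet met, and we scan $Q$ once for each choice.
Hence Steps~2 and~3 take time $\bigO(m^4\log m)$.
There are $\bigO(\log m)$ phases.
Finally, $\bar D$ has $\bigO(m^2)$ nodes and $\bigO(m^3)$ arcs, so one run of Dijkstra's algorithm takes time $\bigO(m^3)$~\cite{FT87}.
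All runs together take time $\bigO(m^5\log m/h)=\bigO(m^{3+\gamma}\log m)$.
\end{proof}

\begin{theorem}
\label{thm_main}
Let $\tau$ be admissible.
There is a deterministic, strongly polynomial algorithm that, given a hypergraph $G$ and $\hat z\in\FR(G)$, finds an odd signed closed walk minimizing $\ell_{(C,\sigma)}(\hat z)$, or decides that $G$ has none, in time
\[
  \bigO\big(m^{3+\tau/2}\log^2m+nm^{\tau-1}\big).
\]
In particular, simple odd $\beta$-cycle inequalities can be separated in time $\bigO(m^{4.563}+nm^{2.126})$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem_construct} with Proposition~\ref{prop_cycle}.
The coordinates of $\hat z$ are only added, subtracted and compared.
Every number derived from them is an integer combination of $1$ and these coordinates, with coefficients polynomially bounded in $n$ and $m$.
Only $0/1$ matrices are multiplied, and the recursion has depth $\bigO(\log m)$, so the numbers arising there have $\bigO(\log(n+m))$ bits.
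Hence the algorithm is strongly polynomial.
For the last statement take $\tau=3.1255>25/8$.
\end{proof}

The improvement does not depend on the most recent bounds for matrix multiplication.
The bound of~\cite{ADVXXZ25} gives $\bigO(m^{4.626}+nm^{2.251})$, and Strassen's algorithm, with $\tau=1+\log_27$, gives $\bigO(m^{4.904}+nm^{2.808})$.
The assumption $\hat z\in\FR(G)$ can be tested within the same time.
Indeed, with the data computed in Lemma~\ref{lem_construct}, each of the $\bigO(m^3)$ flower inequalities with at most two neighbors is evaluated in constant time.

We remark that the auxiliary graph of~\cite{DW24} does not store the neighbors of a positive edge.
Its walks therefore need not satisfy $e_{i-1}\cap e_i\cap e_{i+1}=\varnothing$ everywhere, and it searches a family that may be larger than the one in Definition~\ref{def_ineq}.
Our time bound holds for that graph as well.
Before doubling, its nodes are the nodes, the edges and the pairwise edge intersections of $G$.
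Delete the nodes of the first kind.
For intersecting edges $e$ and $g$, add a positive arc $e\to g$ of length $2\hat z_{v(e\cap g)}-\hat z_e-\hat z_g$, and group these arcs by their tail.
Orient the negative edges in both directions, with one copy for each possible middle edge $f$, and group them by $f$.
By Lemma~\ref{lem_split} the result is $m$-bundled, so Proposition~\ref{prop_cycle} applies.

\section{Separation algorithm for bounded rank}
\label{sec_rank}

Even for graphs there can be $\Theta(m^2)$ links.
For small rank we will merge links that have the same set $U_q$.
Two difficulties arise.
Two edges that contain $U$ may intersect in more than $U$, and the level of a link with different signs depends on one of its edges.
We resolve the first difficulty with universal sets, and the second with the cancellation in~\eqref{eq_length}.

\begin{proposition}[Naor, Schulman and Srinivasan~\cite{NSS95}; see also~\cite{CFK15}]
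\label{prop_universal}
For $1\le k\le n$ one can construct, deterministically in time $2^kk^{\bigO(\log k)}n\log n$, a family $\cF$ of $2^kk^{\bigO(\log k)}\log n$ subsets of $V$ with the following property.
For every $T\subseteq V$ with $|T|\le k$, every subset of $T$ equals $T\cap X$ for some $X\in\cF$.
\end{proposition}

Fix such a family for $k=\min\{2r,n\}$, so that $|\cF|\le2^{\bigO(r)}\log n$.
For nonempty $U\subseteq V$ and $X\in\cF$ define
\begin{align*}
  \cL(U,X)&\coloneqq\{e\in E : U\subseteq e,\ e\setminus U\subseteq X\},\\
  \cR(U,X)&\coloneqq\{f\in E : U\subseteq f,\ (f\setminus U)\cap X=\varnothing\}.
\end{align*}

\begin{lemma}
\label{lem_cover}
Let $e,f\in E$ and $U\ne\varnothing$.
Then $e\cap f=U$ if and only if there is an $X\in\cF$ with $e\in\cL(U,X)$ and $f\in\cR(U,X)$.
\end{lemma}

\begin{proof}
If such an $X$ exists, then both edges contain $U$, and $e\setminus U$ is disjoint from $f\setminus U$.
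Conversely, let $e\cap f=U$.
The set $T\coloneqq(e\cup f)\setminus U$ has at most $\min\{2r,n\}$ elements, and any $X\in\cF$ with $T\cap X=e\setminus U$ is as required.
\end{proof}

Let $\hat z\in\FR(G)$, and evaluate all expressions at $\hat z$.
We define a digraph $D'$.
Its nodes are the tuples $y=(U,X,a,b)$, with signs $a$ and $b$, for which $\cL(U,X)$ and $\cR(U,X)$ are both nonempty.
The level of $y$ is
\[
  t_y\coloneqq\begin{cases}
    \hat z_{v(U)} & \text{if }(a,b)=(+,+),\\
    \max\{\hat z_e : e\in\cL(U,X)\} & \text{if }(a,b)=(+,-),\\
    \max\{\hat z_f : f\in\cR(U,X)\} & \text{if }(a,b)=(-,+),\\
    1-\delta(U) & \text{if }(a,b)=(-,-).
  \end{cases}
\]
Let $y=(U,X,a,b)$ and $y'=(W,Y,b,c)$ be nodes with $U\cap W=\varnothing$.
For each $f\in\cR(U,X)\cap\cL(W,Y)$ there is an arc $y\to y'$ with \emph{label} $f$, sign $b$ and length
\begin{equation}
  \begin{cases}
    t_y+t_{y'}-2\hat z_f & \text{if }b=+,\\
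    1-t_y-t_{y'}+2\hat z_f+2\delta\big(f\setminus(U\cup W)\big) & \text{if }b=-.
  \end{cases} \label{eq_merged}
\end{equation}

\begin{lemma}
\label{lem_merged_nonneg}
All arc lengths of $D'$ are nonnegative.
\end{lemma}

\begin{proof}
Consider an arc as above, first with $b=+$.
Then $t_y$ is either $\hat z_{v(U)}$, where $v(U)\in f$, or a maximum over $\cR(U,X)$, which contains $f$.
In both cases $t_y\ge\hat z_f$.
In the same way, $f\in\cL(W,Y)$ gives $t_{y'}\ge\hat z_f$.

Now let $b=-$.
Choose $e\in\cL(U,X)$ and $g\in\cR(W,Y)$ with $\hat z_e$ and $\hat z_g$ as large as possible.
Lemma~\ref{lem_cover} gives $e\cap f=U$ and $f\cap g=W$.
Hence the link $q'\coloneqq(f,-,v(W),g,c)$ follows the link $q\coloneqq(e,a,v(U),f,-)$.
We have $t_q=t_y$ and $t_{q'}=t_{y'}$, so the arc has length $s_{q,q'}(\hat z)$.
This is nonnegative by Lemma~\ref{lem_nonneg}.
\end{proof}

\begin{lemma}
\label{lem_merged_walks}
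The labels and signs along a closed walk of $D'$ define a signed closed walk $(C,\sigma)$ of $G$ with reduced links, and the length of the walk in $D'$ is $\ell_{(C,\sigma)}(\hat z)$.
Every signed closed walk with reduced links arises in this way.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_k$ be the nodes of a closed walk, and let its arc $y_i\to y_{i+1}$ have label $e_i$ and sign $\sigma(i)$.
Then $y_i=(U_i,X_i,\sigma(i-1),\sigma(i))$ with $e_{i-1}\in\cL(U_i,X_i)$ and $e_i\in\cR(U_i,X_i)$.
By Lemma~\ref{lem_cover}, $e_{i-1}\cap e_i=U_i$.
Since $U_i\cap U_{i+1}=\varnothing$, each of the reduced links $q_i\coloneqq(e_{i-1},\sigma(i-1),v(U_i),e_i,\sigma(i))$ follows its predecessor.
So these links form a signed closed walk.

Formulas~\eqref{eq_block} and~\eqref{eq_merged} differ only in the levels.
If $\sigma(i-1)=\sigma(i)$, then $t_{y_i}=t_{q_i}$.
Otherwise the $i$th level appears once with coefficient $+1$ and once with coefficient $-1$ in each of the two total lengths.
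Hence the total lengths agree.

Conversely, given a signed closed walk with reduced links, Lemma~\ref{lem_cover} provides for each $i$ a set $X_i\in\cF$ with $e_{i-1}\in\cL(U_i,X_i)$ and $e_i\in\cR(U_i,X_i)$.
The nodes $(U_i,X_i,\sigma(i-1),\sigma(i))$ and the arcs with labels $e_i$ form the required closed walk.
\end{proof}

\begin{theorem}
\label{thm_rank}
Let $G$ be a hypergraph of rank $r$ and let $\hat z\in\FR(G)$.
An odd signed closed walk minimizing $\ell_{(C,\sigma)}(\hat z)$, if $G$ has one, can be found deterministically and without matrix multiplication in time
\[
  2^{\bigO(r)}\cdot m\cdot\min\{m,n^{\lfloor r/2\rfloor}\}\cdot\log^3n .
\]
For fixed $r$ the algorithm is strongly polynomial.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem_merged_nonneg} and~\ref{lem_merged_walks}, it suffices to find a shortest odd closed walk in the signed digraph $D'$.
An edge has at most $2^r$ subsets and at most $3^r$ ordered pairs of disjoint subsets.
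Thus $D'$ has at most $4\cdot2^rm|\cF|$ nodes and at most $8\cdot3^rm|\cF|^2$ arcs.
We list all triples $(f,U,X)$ with $\varnothing\ne U\subseteq f\in E$ and $X\in\cF$, and sort them by $(U,X)$.
This yields the sets $\cL(U,X)$ and $\cR(U,X)$, the nodes and the levels.
We then list the arcs label by label.
Since $n\le rm$ and $\log m\le r\log n$, the construction of $\cF$ and $D'$ takes time $2^{\bigO(r)}m\log^2n$.
The same bound holds for one run of Dijkstra's algorithm in the double cover of $D'$~\cite{FT87}.

The sets $U$ and $W$ at the two ends of an arc are disjoint subsets of an edge, so one of them has at most $\lfloor r/2\rfloor$ elements.
Hence every closed walk visits a node $y=(U,X,a,b)$ with $|U|\le\lfloor r/2\rfloor$, and it suffices to compute a shortest path from $(y,+)$ to $(y,-)$ for these nodes.
Their number is at most $4|\cF|\min\{2^rm,n^{\lfloor r/2\rfloor}\}$, which gives the stated running time.
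The size of the numbers is bounded as in the proof of Theorem~\ref{thm_main}.
\end{proof}

Again the assumption $\hat z\in\FR(G)$ can be tested within the same time.
By Lemma~\ref{lem_cover}, the largest $\hat z_e$ with $e\cap f=U$ is the largest level of a node $(U,X,+,-)$ with $f\in\cR(U,X)$.
Once these values are known, only $\bigO(3^r)$ flower inequalities have to be checked for each center $f$.

\section{Relation to clique detection}
\label{sec_clique}

We now encode a $5$-clique in the conditions $e_{i-1}\cap e_i\cap e_{i+1}=\varnothing$.
The reduction uses the fact that any two of five cyclically arranged positions lie among three consecutive ones.
This idea is taken from the reduction of cliques to hypercycles by Lincoln, Vassilevska Williams and Williams~\cite{LVW18}.
The additional task here is to choose a point of $\FR(G)$ for which no other signed closed walk gives a violated inequality.

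\begin{theorem}
\label{thm_clique}
Given a graph $H$ with $N$ vertices, one can construct in time $\bigO(N^2)$ a hypergraph $G$ with $m=5N$ and $n=10N+10$, and a point $\hat z\in\FR(G)$ with coordinates in $\{\frac1{12},\frac34,1\}$, such that $\hat z$ violates a simple odd $\beta$-cycle inequality if and only if $H$ has a $5$-clique.
\end{theorem}

\begin{proof}
Let $A_1,\dots,A_5$ be disjoint copies of the vertex set of $H$, with indices taken modulo $5$.
Call two elements of different copies adjacent if the original vertices are adjacent in $H$.
Then $H$ has a $5$-clique if and only if there are pairwise adjacent elements $a_j\in A_j$, $j=1,\dots,5$.

The nodes of $G$ are five disjoint \emph{base pairs} $B_1,\dots,B_5$, of two nodes each, and two \emph{test nodes} $w_{a,1},w_{a,2}$ for every $a\in A_1\cup\dots\cup A_5$.
For every $a\in A_j$ there is an edge $e_a$, said to be of \emph{class} $j$.
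It consists of $B_j\cup B_{j+1}$ and of test nodes, which are distributed as follows.
For $a\in A_j$ and $d\in\{1,2\}$, the node $w_{a,d}$ lies in
\begin{itemize}
\item the edge $e_a$,
\item the edges $e_{a'}$ for which $a'\in A_{j+d}$ is not adjacent to $a$,
\item all edges of class $j+3-d$,
\end{itemize}
and in no other edge.
The $5N$ edges are distinct, since $e_a$ is the only edge of its class containing $w_{a,1}$.

Choose $a_j\in A_j$ for each $j$.
A base node lies in edges of only two classes, and $w_{a,d}$ with $a\in A_j$ lies only in edges of classes $j$, $j+1$ and $j+2$.
So $e_{a_j}\cap e_{a_{j+1}}\cap e_{a_{j+2}}$ consists of the nodes $w_{a_j,d}$ for which $a_{j+d}$ is not adjacent to $a_j$.
Consequently,
\begin{equation}
  a_1,\dots,a_5\text{ are pairwise adjacent}\iff e_{a_j}\cap e_{a_{j+1}}\cap e_{a_{j+2}}=\varnothing\text{ for all }j. \label{eq_clique}
\end{equation}

For $\varepsilon\in\{0,\frac1{12}\}$ let $z^\varepsilon$ have value $\frac34$ on base nodes, $1$ on test nodes and $\varepsilon$ on edges.
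Then $\delta(B_j)=\frac12$, and $\delta(e)=1$ for every edge $e$.
Hence $z^\varepsilon\in\SR(G)$.
A flower inequality with at least one neighbor holds because $(\varepsilon-1)+(1-\varepsilon)=0$ and its other terms are nonnegative.
Thus $z^\varepsilon\in\FR(G)$.
We set $\hat z\coloneqq z^{1/12}$.

Suppose that $a_1,\dots,a_5$ are pairwise adjacent.
By~\eqref{eq_clique}, the edges $e_{a_j}$, with nodes $v_j\in B_j$ and all signs negative, form an odd signed closed walk.
At $\hat z$ all its levels equal $\frac12$ and all its building blocks equal $\frac16$.
Its length is therefore $\frac56<1$.

Conversely, let $(C,\sigma)$ be an odd signed closed walk with $\ell_{(C,\sigma)}(\hat z)<1$.
Let $k^+$ and $k^-$ be its numbers of positive and negative signs, and let $k\coloneqq k^++k^-$.
If $\sigma(i-1)=\sigma(i)=+$ for some $i$, then $s_{q_{i-1},q_i}(\hat z)$ and $s_{q_i,q_{i+1}}(\hat z)$ are both at least $\frac34-\frac1{12}=\frac23$.
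This is impossible by Lemma~\ref{lem_nonneg}.
So no two consecutive signs are positive, and $k^+\le k^-$.
By~\eqref{eq_length},
\begin{equation}
  \ell_{(C,\sigma)}(\hat z)=\ell_{(C,\sigma)}(z^0)+\frac{k^--k^+}{6}. \label{eq_shift}
\end{equation}
Each of the sets $U_i$ and $R_i$ contains both nodes or no node of each base pair.
Hence $\delta(U_i)$ and $\delta(R_i)$ are multiples of $\frac12$, and~\eqref{eq_length} shows that $\ell_{(C,\sigma)}(z^0)$ is an integer.
It is less than $1$ by~\eqref{eq_shift}.
By Lemma~\ref{lem_nonneg}, all building blocks of the walk therefore vanish at $z^0$.

Consider the levels at $z^0$.
If $\sigma(i)=-$, Lemma~\ref{lem_nonneg} gives $\delta(R_i)=0$, and so $t_i+t_{i+1}=1$.
If $\sigma(i)=+$, then $t_i=t_{i+1}=z^0_{e_i}=0$.
Thus $t_i-\frac12$ is negated at every negative edge and is unchanged at every positive edge.
Since $k^-$ is odd, $t_i=\frac12$ for all $i$.
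It follows that $k^+=0$ and that each $U_i$ contains exactly one base pair, say $B_{j_i}$.

As $U_i\cap U_{i+1}=\varnothing$, the two base pairs of $e_i$ are $B_{j_i}$ and $B_{j_{i+1}}$, so $j_{i+1}=j_i\pm1$.
Moreover $j_{i+1}\ne j_{i-1}$, since otherwise $U_i$ would contain two base pairs.
The walk therefore runs through the five classes cyclically in one direction, and $k$ is a multiple of $5$.
Now~\eqref{eq_shift} gives $k/6<1$, so $k=5$.
By~\eqref{eq_clique}, $H$ has a $5$-clique.
\end{proof}

Hence a separation algorithm with running time $\bigO(m^c)$, $c\ge2$, on hypergraphs with $n=\bigO(m)$ detects $5$-cliques in time $\bigO(N^c)$.
The combinatorial clique conjecture (see, e.g.,~\cite[Conjecture~2]{ASW26}) excludes $c<5$ for \emph{combinatorial} algorithms.
This is an informal term for algorithms that avoid fast matrix multiplication and similar algebraic tools.
Running Dijkstra's algorithm from every node of the double cover of $D(G,\hat z)$ achieves $c=5$.
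Under the conjecture, $5$ is thus the best exponent for combinatorial algorithms.

\section{Non-simple odd $\beta$-cycle inequalities}
\label{sec_nonsimple}

Unless $\mathsf{P}=\mathsf{NP}$, neither of our algorithms extends to the exact separation of the inequalities of Del Pia and Di Gregorio~\cite{DD21}.
We recall their definition as far as we need it.

A \emph{$\beta$-cycle} is a cyclic sequence $v_1,e_1,\dots,v_k,e_k$ of $k\ge3$ distinct nodes and distinct edges in which $v_i$ lies in $e_{i-1}$ and $e_i$ and in no other edge of the sequence.
Partition its edges into $E^-$ and $E^+$, of sizes $k^-$ and $k^+$, with $k^-$ odd.
Let $S_1$ be the set of nodes that lie in an edge of $E^-$ and in no edge of $E^+$.
Let $S_2$ be the set of nodes $v_i$ that lie in no edge of $E^-$.
The associated \emph{odd $\beta$-cycle inequality} is
\begin{equation}
  \sum_{v\in S_1}z_v-\sum_{e\in E^-}z_e-\sum_{v\in S_2}z_v+\sum_{e\in E^+}z_e
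  \le|S_1|-|\{i : e_i,e_{i+1}\in E^-\}|+\frac{k^--1}{2}. \label{eq_nonsimple}
\end{equation}
It is defined under four conditions, which are also listed in~\cite[Definition~7]{DD26}.
The first is that every node lies in at most two of the edges $e_1,\dots,e_k$.
About the other three we only use that they hold vacuously when $E^+=\varnothing$.

\begin{proposition}[\cite{BKS03}; see also~\cite{DarD21}]
\label{prop_sat}
Satisfiability is $\mathsf{NP}$-complete for formulas in which every clause has three literals on distinct variables and every literal occurs exactly twice.
\end{proposition}

\begin{theorem}
\label{thm_np}
Deciding whether a point $\hat z\in\FR(G)$ violates an odd $\beta$-cycle inequality is $\mathsf{NP}$-complete, even if $G$ has rank $4$ and $\hat z$ is half-integral.
\end{theorem}

\begin{proof}
The $\beta$-cycle and the partition form a certificate, so the problem is in $\mathsf{NP}$.
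Take a formula as in Proposition~\ref{prop_sat}, with variables $x_1,\dots,x_N$, and let $M$ be the odd number in $\{N,N+1\}$.
The hypergraph $G$ has a node for every clause and a set $B=\{b_1,\dots,b_M\}$ of base nodes, with $b_{M+1}\coloneqq b_1$.
For $j\le N$, \emph{class} $j$ contains one edge for each truth value of $x_j$.
This edge consists of $b_j$, $b_{j+1}$ and the two clauses that contain the literal of $x_j$ which this value makes false.
If $M=N+1$, class $M$ consists of the single edge $\{b_M,b_1\}$.
Let $\hat z$ be $\frac12$ on base nodes, $1$ on clause nodes and $0$ on edges.
Every edge $e$ has $\delta(e)=1$, so $\hat z\in\FR(G)$ as in the proof of Theorem~\ref{thm_clique}.

Consider an inequality~\eqref{eq_nonsimple}, and let $\rho$ be the number of maximal runs of consecutive edges of $E^+$ along its cycle.
Then $|\{i : e_i,e_{i+1}\in E^-\}|=k^--\rho$ and $|S_2|=k^+-\rho$.
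The slack at $\hat z$ is
\begin{equation}
  \frac{|S_1\cap B|}{2}+\sum_{v\in S_2}\hat z_v+\rho-\frac{k^-+1}{2}. \label{eq_slack}
\end{equation}

Given a satisfying assignment, take the corresponding edge from each class.
With the nodes $b_1,\dots,b_M$ these edges form a $\beta$-cycle.
Every clause has at most two false literals, so every node lies in at most two of the edges.
With $E^+=\varnothing$ we obtain an odd $\beta$-cycle inequality, and its slack~\eqref{eq_slack} is $-\frac12$.

Conversely, suppose that~\eqref{eq_slack} is negative for some odd $\beta$-cycle inequality.
There are $2k^-$ incidences between base nodes and edges of $E^-$.
A node of $S_1\cap B$ accounts for at most two of them.
Any other base node involved also lies in an edge of $E^+$, so it accounts for only one, and there are at most $2k^+$ such nodes.
Hence $|S_1\cap B|\ge k^--k^+$.
Since $\hat z_v\ge\frac12$ for all nodes, the slack is at least
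\[
  \frac{k^--k^+}{2}+\frac{k^+-\rho}{2}+\rho-\frac{k^-+1}{2}=\frac{\rho-1}{2}.
\]
Thus $\rho=0$, which means $E^+=\varnothing$.
Now~\eqref{eq_slack} forces $|S_1\cap B|=k^-$, so every base node lies in exactly zero or two edges of the cycle.
Let $c_j$ be the number of edges of the cycle in class $j$.
Then $c_{j-1}+c_j\in\{0,2\}$ for all $j$, so all $c_j$ have the same parity.
Their sum $k^-$ is odd, and therefore $c_j=1$ for all $j$.
The cycle thus selects one truth value for each variable.
No clause node lies in three of its edges, so this assignment satisfies the formula.
\end{proof}

\section{Discussion and conclusions}
\label{sec_conclusions}

The exact exponent of the separation problem remains open.
For $n=\bigO(m)$, Theorem~\ref{thm_main} bounds it by $73/16=4.5625$.
By Theorem~\ref{thm_clique}, an exponent below $4$ would beat the matrix multiplication algorithm for $5$-cliques of Eisenbrand and Grandoni~\cite{EG04}.

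Both hardness results concern \emph{exact} separation, where the algorithm must decide whether an inequality of the given family is violated.
They do not rule out a faster algorithm that is allowed to return a valid inequality from a larger family.
We do not know whether some family of valid inequalities that implies all simple odd $\beta$-cycle inequalities can be separated combinatorially in time $\bigO(m^{5-\varepsilon})$ for $n=\bigO(m)$.
Nor do we know whether one that implies all non-simple ones can be separated in polynomial time.

Finally, our results are worst-case bounds, and we have not implemented the algorithms.
The image restoration and autocorrelation instances studied in~\cite{DW24} have degree four, for which Theorem~\ref{thm_rank} gives $\bigO(m\min\{m,n^2\}\log^3n)$.
Whether this leads to faster code will depend on how small a family $\cF$ suffices for Lemma~\ref{lem_cover} on such instances.

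\begin{thebibliography}{99}
\small

\bibitem{AFJVX25}
A.~Abboud, N.~Fischer, C.~Jin, V.~Vassilevska Williams, and Z.~Xi.
All-pairs shortest paths with few weights per node.
In \emph{Proceedings of STOC}, 2025. arXiv:2506.20017.

\bibitem{ASW26}
A.~Abboud, R.~Safier, and N.~Wallheimer.
Equivalent dichotomies for triangle detection in subgraph, induced, and colored $H$-free graphs.
arXiv:2602.23196, 2026.

\bibitem{ADVXXZ25}
J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou.
More asymmetry yields faster matrix multiplication.
In \emph{Proceedings of SODA}, pages 2005--2039, 2025.

\bibitem{ABZ26}
A.~Amanov, M.~van den Berg, and J.~Zuiddam.
Multiplying matrices via polynomials: exposition and barriers.
arXiv:2610.30054, 2026.

\bibitem{BM86}
F.~Barahona and A.~R. Mahjoub.
On the cut polytope.
\emph{Mathematical Programming}, 36:157--173, 1986.

\bibitem{BKS03}
P.~Berman, M.~Karpinski, and A.~D. Scott.
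Approximation hardness of short symmetric instances of MAX-3SAT.
ECCC Report TR03-049, 2003.

\bibitem{Cha10}
T.~M. Chan.
More algorithms for all-pairs shortest paths in weighted graphs.
\emph{SIAM Journal on Computing}, 39(5):2075--2089, 2010.

\bibitem{CR17}
Y.~Crama and E.~Rodr\'iguez-Heck.
A class of valid inequalities for multilinear 0--1 optimization problems.
\emph{Discrete Optimization}, 25:28--47, 2017.

\bibitem{CFK15}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}, Chapter~5. Springer, 2015.

\bibitem{DarD21}
A.~Darmann and J.~D\"ocker.
On simplified NP-complete variants of Monotone 3-Sat.
\emph{Discrete Applied Mathematics}, 292:45--58, 2021.

\bibitem{DD21}
A.~Del Pia and S.~Di Gregorio.
Chv\'atal rank in binary polynomial optimization.
\emph{INFORMS Journal on Optimization}, 3(4):315--349, 2021.

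\bibitem{DK17}
A.~Del Pia and A.~Khajavirad.
A polyhedral study of binary polynomial programs.
\emph{Mathematics of Operations Research}, 42(2):389--410, 2017.

\bibitem{DK18}
A.~Del Pia and A.~Khajavirad.
The multilinear polytope for acyclic hypergraphs.
\emph{SIAM Journal on Optimization}, 28(2):1049--1076, 2018.

\bibitem{DK21}
A.~Del Pia and A.~Khajavirad.
The running intersection relaxation of the multilinear polytope.
\emph{Mathematics of Operations Research}, 46(3):1008--1037, 2021.

\bibitem{DKS20}
A.~Del Pia, A.~Khajavirad, and N.~V. Sahinidis.
On the impact of running intersection inequalities for globally solving polynomial optimization problems.
\emph{Mathematical Programming Computation}, 12:165--191, 2020.

\bibitem{DW24}
A.~Del Pia and M.~Walter.
Simple odd $\beta$-cycle inequalities for binary polynomial optimization.
\emph{Mathematical Programming}, 206:203--238, 2024. arXiv:2111.04858.

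\bibitem{DD26}
G.~Dettori and S.~Di Gregorio.
Spanning-tree inequalities for the multilinear polytope.
arXiv:2612.45063, 2026.

\bibitem{EG04}
F.~Eisenbrand and F.~Grandoni.
On the complexity of fixed parameter clique and dominating set.
\emph{Theoretical Computer Science}, 326:57--67, 2004.

\bibitem{FT87}
M.~L. Fredman and R.~E. Tarjan.
Fibonacci heaps and their uses in improved network optimization algorithms.
\emph{Journal of the ACM}, 34(3):596--615, 1987.

\bibitem{Kha23}
A.~Khajavirad.
On the strength of recursive McCormick relaxations for binary polynomial optimization.
\emph{Operations Research Letters}, 51(2):146--152, 2023.

\bibitem{LVW18}
A.~Lincoln, V.~Vassilevska Williams, and R.~Williams.
Tight hardness for shortest cycles and paths in sparse graphs.
In \emph{Proceedings of SODA}, 2018. arXiv:1712.08147.

\bibitem{NSS95}
M.~Naor, L.~J. Schulman, and A.~Srinivasan.
Splitters and near-optimal derandomization.
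In \emph{Proceedings of FOCS}, pages 182--191, 1995.

\bibitem{Uzn26}
P.~Uzna\'nski.
Rectangular matrix multiplication from polynomial products.
arXiv:2610.10494, 2026.

\bibitem{Yus09}
R.~Yuster.
Efficient algorithms on sets of permutations, dominance, and real-weighted APSP.
In \emph{Proceedings of SODA}, pages 950--957, 2009.

\bibitem{Zwi02}
U.~Zwick.
All pairs shortest paths using bridging sets and rectangular matrix multiplication.
\emph{Journal of the ACM}, 49(3):289--317, 2002.

\end{thebibliography}

\end{document}
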